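# Learning Homogeneous Distributed Systems from a Single Node: Identifiability and Size-Independent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical linear agents coupled through their inputs and outputs. The agent model, the graph, its weights and its size are unknown. Only one node is excited and measured, and that node knows only its own weighted degree. For almost every agent of order $n$ with $2\le m\le n$ coupling channels, we prove that the first $4n^2$ impulse-response samples at this node determine the agent among models of order at most $n$. This holds in every network, directed or not, with Lipschitz stability when the couplings and candidate models are bounded. A single-channel agent is identifiable exactly when it is not itself a network of identical agents of lower order. For indecomposable single-channel agents that are stable over a given range of symmetric couplings, the local minimax error after $\tau$ samples, over networks of all sizes, is $\tau^{-\alpha/2+o(1)}$. The exponent $\alpha\in[0,1]$ is a harmonic measure determined by the Nyquist plot and the coupling range. It can be fractional, and it can vanish for an agent that is identifiable in every finite symmetric network.

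**Index Terms.** Homogeneous networks, identifiability, data-driven distributed control, root locus, minimax rates.

## I. Introduction

A large network can rarely be stopped, rewired or fully instrumented for an experiment. When its agents are identical, one may hope to learn from a few of them what is needed to control all of them. Alemzadeh, Talebi and Mesbahi [1] realized this idea in their D2SPI algorithm. It selects $d_{\max}+1$ agents, where $d_{\max}$ is the maximum degree, and joins them into a clique by temporary links. It then shields the clique from the rest of the network and records all of its states.

This raises a basic question: *how small can the learning subnetwork be if the coupling can be neither switched off nor measured, and the graph is unknown?* Physical couplings, such as power lines or heat conduction, are often of this kind.

We show that one node is usually enough, with no auxiliary links and no isolation. We also quantify the cost.

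1. For generic agents with two or more coupling channels, $4n^2$ Markov parameters at one node determine the agent, whatever the network (Theorem 1).
2. For single-channel agents, we give a necessary and sufficient condition for identifiability, both for general and for symmetric couplings (Theorem 2).
3. For indecomposable, robustly stable single-channel agents with symmetric coupling, we find the exact exponent of the size-independent local learning rate (Theorem 3 and Corollary 1).

For the agents in the first item, under stable symmetric coupling, it follows that a near-optimal homogeneous policy with a prescribed stability margin can be learned from an amount of data independent of the network size (Corollary 2).

§II describes the problem and earlier work, and §III gives the algorithm. The results are stated in §IV and illustrated in §V. §VI concludes, and the proofs are in the Appendix.

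**Notation.** A strictly proper rational matrix is written $H(z)=\sum_{k\ge1}H_kz^{-k}$, and its *order* is its McMillan degree. On systems of order at most $n$ we use the metric
$$\operatorname{dist}(H,\tilde H)=\max_{k\le 2n}\|H_k-\tilde H_k\|.$$
We put $\mathcal E=\{|z|\ge1\}\cup\{\infty\}$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal E$. Tildes mark a competing model and hats mark estimates. We write $x^+=\max(x,0)$. Constants $c$ may change from line to line, but never depend on the network size.

## II. Problem Setup

Consider $N$ identical agents
$$x_{i,t+1}=Ax_{i,t}+B\Big(u_{i,t}-\sum_{j=1}^NL_{ij}y_{j,t}\Big),\qquad y_{i,t}=Cx_{i,t},\tag{1}$$
with $x_i\in\mathbb R^n$ and $u_i,y_i\in\mathbb R^m$. The *agent* is $H(z)=C(zI-A)^{-1}B$, written $h$ when $m=1$. The *network* is a real square matrix $L$, for example a weighted Laplacian. The final closed loop of [1] has this form, with $C$ the cooperative gain and $L$ a multiple of the adjacency matrix.

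Only node 1, the *probe*, is excited and measured. The transfer function from $u_1$ to $y_1$ is
$$T=\sum_{k\ge0}(-1)^k[L^k]_{11}H^{k+1}=f_L(H),\tag{2}$$
where
$$f_L(s)=s\,[(I+sL)^{-1}]_{11}=s-ds^2+O(s^3),\qquad d=L_{11}.$$
We assume that $n$ and the weighted degree $d$ are known. A normalization such as $d$ is unavoidable, because replacing $(A,L)$ by $(A+cBC,\,L+cI)$ leaves (1) unchanged.

Three features make it hard to recover $H$ from $T$.

1. The coupling signal at the probe is unobserved and is correlated with the input.
2. The order of $T$ can be $nN$, so realizing $T$ first does not scale.
3. Each further term of (2) brings in a new unknown $[L^k]_{11}$.

### A. Structures in the Problem and the Approach

The network acts on the agent through a *scalar* function. Therefore, wherever $H$ has the same eigenvalue at two frequencies, so does $T$. These coincidences survive in every network. They are described by the root-locus polynomial
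$$\chi(z,\lambda)=\det(zI-A+\lambda BC)=\det(zI-A)\det(I+\lambda H(z)).\tag{3}$$

**Definition 1.** An agent of order $n\ge2$, with minimal realization $(A,B,C)$, is *primitive* if $\det H\not\equiv0$, $\chi$ is irreducible over $\mathbb C$, and no field lies strictly between $\mathbb C(\lambda)$ and the function field of the curve $\chi=0$.

The last condition is automatic when $n$ is a prime number. For $m=1$, primitivity means that $h$ is *indecomposable*: it is not a composition of two rational functions of degree at least two.

**Proposition 1.** *If $n\ge2$ and $m\le n$, every $(A,B,C)$ outside a proper algebraic set defines a primitive agent of order $n$.*

For a primitive agent, one local family of coincidences determines the model. The learning rate then depends on how far the nearest coincidences are from the frequencies at which $T$ can be measured.

### B. Related Literature

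The modal decomposition behind (2) is classical [2], [3]. Designing for a whole network from a problem of size $d_{\max}+1$ goes back to Borrelli and Keviczky [4], and [1] is its data-driven counterpart.

Spectral network identification recovers Laplacian eigenvalues from few measured nodes, but assumes that the agent is known [5], [6]. The topology identification results of [7] also take the node dynamics as given. Identification of modules in dynamic networks uses knowledge of the topology and signals at several nodes [8], [9]. The closest work in spirit is [10], which identifies the agent of a homogeneous one-dimensional array from a cluster of nodes. Here both factors in (2) are unknown, and one node is observed.

Functional decomposition originates with Ritt [11], and [12] treats finite Blaschke products. The fact that nesting rooted graphs composes their response functions is known from monotone probability [13]. Harmonic measure is the classical exponent in the conditioning of analytic continuation [14]. Our lower bound adapts Walsh's approximation by bounded analytic functions [15], and our upper bound is inspired by Ostrowski's overconvergence argument.

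## III. Main Algorithm

The probe records
$$y_t=\sum_{k\ge1}T_ku_{t-k}+e_t,\qquad 0\le t<\tau,\tag{4}$$
with $u_t=0$ for $t<0$. The disturbance $e$ is independent of the injected random signal and satisfies $\mathbf E|e_t|^2\le\sigma^2$. It may contain the effects of initial conditions and of disturbances at other nodes, so the network can stay in operation.

We use two classes of networks, each containing matrices of all sizes:
$$\mathcal L_\Lambda=\{L:\ \|L\|\le\Lambda,\ L_{11}=d\},\qquad \mathcal S_\Lambda=\{L\in\mathcal L_\Lambda:\ L=L^\top\succeq0\}.$$
A realization is *admissible* if $A-\lambda BC$ is Schur stable for all $\lambda\in[0,\Lambda]$. An agent is admissible if its minimal realization is.

> **Algorithm 1: Single-Node Learning**
>
> *Input:* a compact set $\Theta$ of $n$-state models, one of the two network classes, and a horizon $\ell\le\tau/2$.
>
> 1. Inject independent $u_t\sim\mathcal N(0,I)$ at the probe and record $y_t$.
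> 2. For $k\le\ell$, set $\hat T_k=\frac1{\tau-k}\sum_{t<\tau-k}y_{t+k}u_t^\top$.
> 3. Return $(\hat H,\hat L)$ minimizing $\sum_{k\le\ell}\|\hat T_k-[f_{\tilde L}(\tilde H)]_k\|$ over $\tilde H\in\Theta$ and networks $\tilde L$ of the class with at most $\ell$ nodes.

The size restriction in Step 3 loses nothing. Compressing $L$ to the span of the first columns of $I,L,\dots,L^{\ell-1}$ preserves its class and the numbers $[L^k]_{11}$ for $k<\ell$. The fit is nonconvex, but its dimension does not depend on $N$.

## IV. Identifiability and Convergence Analyses

We begin with agents whose root locus has at least two branches going to infinity.

**Theorem 1.** *Let $H$ be primitive of order $n$, with $\det H(z)=O(z^{-2})$ at infinity. The latter condition holds whenever $m\ge2$. Let $T=f_L(H)$ and $\tilde T=f_{\tilde L}(\tilde H)$, where $\tilde H$ has order at most $n$ and $L,\tilde L$ are real matrices of any sizes with $L_{11}=\tilde L_{11}$.*

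*(a) If $T_k=\tilde T_k$ for all $k\le4n^2$, then $\tilde H=H$.*

*(b) For every $\Lambda$ and every compact set $\Theta$ of $n$-state realizations there is $c=c(H,\Theta,\Lambda)$ such that*
$$\operatorname{dist}(H,\tilde H)\le c\max_{k\le4n^2}\|T_k-\tilde T_k\|$$
*whenever $\tilde H\in\Theta$ and $\|L\|,\|\tilde L\|\le\Lambda$.*

Among primitive agents, this leaves out only those with one channel and relative degree one. For a single channel we can characterize identifiability without any genericity assumption.

Fix a class of networks: either all real square matrices or all real symmetric ones. Call $h$ *composite* if $h=f_{L_0}\circ h_0$ for some $L_0$ in the class and some agent $h_0$ of lower order.

**Theorem 2.** *Let $h$ have order $n\ge1$, and let $L$ be any network in the chosen class. The following are equivalent.*

1. *The agent $h$ is not composite.*
2. *If $\tilde h$ has order at most $n$, $\tilde L$ is in the class, $\tilde L_{11}=L_{11}$ and $f_{\tilde L}\circ\tilde h=f_L\circ h$, then $\tilde h=h$.*

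**Remark 1.** By Lemma 1 in the Appendix, every agent of relative degree one and order at least two is composite in the general class. In the symmetric class, a primitive agent is composite only if its poles are real and simple, with residues of one sign. Thus symmetry restores identifiability for all other primitive agents.

Theorem 2 does not say whether identification stays well conditioned as $N\to\infty$. To decide this, let $h$ be admissible. Its *Nyquist region* $h(\mathcal E)$ is then a compact connected subset of
$$V=\mathbb C\setminus(-\infty,-1/\Lambda].$$
Let $\omega$ be the harmonic function on the ring domain between the slit and the Nyquist region, with boundary values $0$ on the slit and $1$ on the Nyquist region. Extend it by $1$ to the rest of $V$.

For $0\le\beta<1$, put $V_\beta=\{\omega>\beta\}$. Let $\Omega_\beta$ be the component of $h^{-1}(V_\beta)$ that contains $\mathcal E$. Define
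$$\alpha(h)=\sup\{\beta\in(0,1):\ h\text{ is not injective on }\Omega_\beta\},\qquad\sup\emptyset=0.\tag{5}$$
In words, one inflates the Nyquist region along the level curves of $\omega$ until the inverse of $h$ branches. The exponent $\alpha$ is the level at which this happens.

**Theorem 3.** *Let $m=1$ and $0<d<\Lambda$. Let $h$ be primitive and admissible, of order $n$.*

*(a) If $0<\beta<\alpha(h)$, then $h$ has a neighborhood $\mathcal U$ among agents of order $n$ such that*
$$\operatorname{dist}(h_1,h_2)\le\|f_{L_1}\circ h_1-f_{L_2}\circ h_2\|_\infty^{\beta}$$
*for all $h_1,h_2\in\mathcal U$ and all $L_1,L_2\in\mathcal S_\Lambda$.*

*(b) If $\beta>\alpha(h)$, then for every sufficiently small $\epsilon>0$ there are an agent $\tilde h$ of order $n$ and tridiagonal $L,\tilde L\in\mathcal S_\Lambda$ with*
$$\operatorname{dist}(h,\tilde h)=\epsilon\ge\|f_L\circ h-f_{\tilde L}\circ\tilde h\|_\infty^{\beta}.$$

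**Remark 2.** A zero outside the unit disc, or relative degree at least two, gives $\alpha=1$. At the other extreme, $\alpha=0$ exactly when $h$ is injective on $\Omega_0$. This set is the unbounded component of the complement of the root locus for $\lambda\in[0,\Lambda]$.

In many cases the competing agent need not be close to $h$.

**Proposition 2.** *In Theorem 3, let $\Theta\ni h$ be a compact set of admissible $n$-state realizations. Suppose that one of the following holds.*

1. *$h(e^{\mathrm i\vartheta})$ is real for some $0<\vartheta<\pi$.*
2. *$h'$ has a real zero, and no $A-\lambda BC$ with $(A,B,C)\in\Theta$ and $\lambda\in[0,\Lambda]$ has a repeated real eigenvalue.*

*Then for each $0<\beta<\alpha(h)$ there is $c$ such that*
$$\operatorname{dist}(h,\tilde h)\le c\,\|f_L\circ h-f_{\tilde L}\circ\tilde h\|_\infty^\beta$$
*for all $\tilde h\in\Theta$ and $L,\tilde L\in\mathcal S_\Lambda$.*

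These estimates give statistical rates.

**Corollary 1.** *(a) Let $H\in\Theta$ be as in Theorem 1. For every $L\in\mathcal L_\Lambda$, Algorithm 1 with $\ell=4n^2$ satisfies*
$$\mathbf E\operatorname{dist}(\hat H,H)\le c\Big(\sigma+\sum_k\|T_k\|\Big)\tau^{-1/2}.$$
*If $H$ is admissible, the sum is bounded uniformly over $L\in\mathcal S_\Lambda$.*

*(b) Let $h$ be as in Theorem 3, and let $e$ be white Gaussian with variance $\sigma^2>0$. Let $r_\tau(\mathcal U)$ be the minimax expected error over $\mathcal U\times\mathcal S_\Lambda$, where the learner may use any estimator and any adaptive input with $\mathbf E u_t^2\le1$. For every $\varepsilon>0$, every sufficiently small closed ball $\mathcal U$ about $h$, and all large $\tau$,*
$$\tau^{-\alpha(h)/2-\varepsilon}\le r_\tau(\mathcal U)\le\tau^{-\alpha(h)/2+\varepsilon}.$$
*Algorithm 1 attains the upper bound with $\ell=O(\log\tau)$.*

Finally, we return to control. Let $L$ be symmetric with spectrum in $[0,\Lambda]$. Consider homogeneous policies
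$$\mathbf u=(I\otimes K_0+L\otimes K_1)\mathbf y,$$
where $K=(K_0,K_1)$ ranges over a compact set $\mathcal K$. Taking $K_1=0$ gives policies that need no communication.

Let $J(K)$ be the steady-state mean of
$$\tfrac1N\big[\mathbf y^\top(I\otimes Q_1+L\otimes Q_2)\mathbf y+\mathbf u^\top(I\otimes R)\mathbf u\big]$$
when independent unit white noises enter all agent inputs. Let $\mathcal K_\gamma\subseteq\mathcal K$ consist of the gains for which $A+B(K_0+\lambda K_1-\lambda I)C$ has spectral radius at most $1-\gamma$ for all $\lambda\in[0,\Lambda]$.

**Corollary 2.** *Let $H\in\Theta$ be admissible and as in Theorem 1. Let $\varepsilon,\gamma>0$ and $\mathcal K_{3\gamma}\ne\emptyset$. There are $q$ and $\tau$, independent of $N$ and $L$, with the following property. Experiments (4) at $q$ uniformly random nodes, each knowing its weighted degree, yield with probability at least $1-\varepsilon$ a gain $\hat K\in\mathcal K_\gamma$ satisfying*
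$$J(\hat K)\le\min_{\mathcal K_{3\gamma}}J+\varepsilon.$$
*For vertex-transitive networks, $q=1$ suffices.*

## V. Examples

### A. Two Channels

Let $n=m=2$, $B=I$, $C=\operatorname{diag}(1,2)$ and $a_{12}a_{21}\ne0$. Then
$$\chi=(z-a_{11}+\lambda)(z-a_{22}+2\lambda)-a_{12}a_{21}$$
is an irreducible conic, so the agent is primitive. Sixteen Markov parameters at any node of any network determine it.

### B. One Channel: A Transition

Let $\Lambda=2$, $d=1$ and
$$h_p(z)=\frac{z}{z^2-z+p},\qquad 0<p<1.$$
This agent is primitive and admissible. It is real on the circle $|z|=\sqrt p$, so by Remark 1 it is not composite in the symmetric class. Hence it is identifiable in every finite symmetric network.

In the coordinate $\lambda=-1/s$, the slit is $[0,2]$. The Nyquist curve is the ellipse with center $1$ and semi-axes $1\pm p$. The critical values of $h_p$ are its foci $1\pm2\sqrt p$. Thus $\alpha(h_p)$ is the value at a focus of the potential that equals $0$ on $[0,2]$ and $1$ on the ellipse.

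For $p>1/4$ the foci lie off the slit, and $0<\alpha<1$. Size-independent learning is possible, but it is polynomially slower than the parametric rate.

For $p\le1/4$ we have $\alpha=0$, and size-independent learning is impossible. Take the chain with diagonal entries $1$ and off-diagonal entries $-\sqrt p$, which lies in $\mathcal S_2$. As its length grows, its response converges uniformly on $\mathcal E$ to the solution of
$$T=\frac1{z+p/z-pT}$$
that vanishes at infinity. That solution is $T=1/z$ for every $p\le1/4$. Seen from its end, a long chain of any of these agents looks like a pure delay.

## VI. Concluding Remarks

For generic agents with several coupling channels, one node of an operating network carries enough information to learn the agent at the parametric rate. With one channel, the exact obstruction to identifiability is that the agent is itself a network. For primitive, admissible single-channel agents with symmetric coupling, the local size-independent rate is set by the exponent (5).

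Several restrictions remain. The probe's input and output are collocated with the coupling, and no polynomial running time is claimed for the fit. Theorem 3(a) is local outside the cases of Proposition 2. The chains in Theorem 3(b) need not have zero row sums, so for Laplacians only the upper bounds are established.

## Appendix: Analysis and Proofs

### A. Technical Observations

For a finite signed measure $\mu$ with compact support in $\mathbb R$, put
$$f_\mu(s)=\int\frac{s}{1+\lambda s}\,d\mu(\lambda).$$
If $L$ is symmetric, then $f_L=f_\mu$, where $\mu$ is the spectral measure of $L$ at the probe. This is a probability measure with mean $d$, and
$$\operatorname{Im}f_\mu(s)=\operatorname{Im}s\int|1+\lambda s|^{-2}d\mu(\lambda).\tag{6}$$
For probability measures on $[0,\Lambda]$, the functions $f_\mu$ are locally uniformly bounded on $V$ and depend continuously on $\mu$ in the weak topology.

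Call a real rational function *real-fibered* if it takes values in $\mathbb R\cup\{\infty\}$ only on $\mathbb R\cup\{\infty\}$.

**Lemma 1.** *The functions $f_L$ are exactly the real rational functions with $f(0)=0$ and $f'(0)=1$. Those arising from symmetric $L$ are exactly the real-fibered ones among them. In particular, both families are closed under composition.*

*Proof.* Necessity follows from (2) and (6). Conversely, given $f$, take a realization $f(1/w)=c^\top(wI+L)^{-1}b$. Then $c^\top b=1$. In a basis formed by $b$ and a basis of $c^\perp$, we have $f=f_L$.

If $f$ is real-fibered, it preserves the upper half-plane. Hence $f(1/w)$ has simple real poles with positive residues, and these sum to one. So $f=f_\mu$ for a finitely supported probability measure $\mu$, and the Jacobi matrix of $\mu$ is a symmetric realization. ∎

We use two standard facts about subharmonic functions [16, Ch. 3].

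**(F1)** If the $v_j$ are subharmonic and locally uniformly bounded, then $v(z)=\limsup_{j\to\infty,\,z'\to z}v_j(z')$ is subharmonic. It is the decreasing limit of the upper semicontinuous regularizations of $\sup_{j\ge J}v_j$.

**(F2)** If a subharmonic function is at most $c$ on a connected set with more than one point, then it is at most $c$ on the closure of that set in its domain.

### B. Proof of Proposition 1

Let $z_1,\dots,z_n$ be the roots of $\chi$ over $\mathbb C(\lambda)$, and consider the resolvent
$$\mathcal R(y,\mathbf a,\lambda)=\prod_{\pi\in S_n}\Big(y-\sum_ia_iz_{\pi(i)}\Big).$$
It is a polynomial of bounded degree, monic in $y$, whose coefficients are polynomials in $(A,B,C)$. It is irreducible exactly when the roots are distinct and their Galois group is $S_n$ [17]. In that case $\chi$ is irreducible, so the realization is minimal. There is also no intermediate field, because $S_{n-1}$ is maximal in $S_n$.

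The complex parameters for which $\mathcal R$ is reducible form a constructible set. This set is closed, because the monic factors of a bounded family of polynomials have bounded coefficients. It is therefore algebraic.

It is also proper. The polynomial $\chi=z^n+z+\lambda$ arises from a single-channel agent padded with zeros. The critical points of $z^n+z$ are simple and have distinct critical values. So its monodromy group is transitive and generated by transpositions, and hence equals $S_n$. Finally, $\det(CB)\ne0$ generically when $m\le n$. ∎

### C. Proof of Theorem 1

Put $\ell=4n^2$. The key step is a rigidity statement.

**Lemma 2.** *Let $H$ be as in Theorem 1. Let $M$ be strictly proper of order at most $2n$, and let $\psi(s)=O(s^3)$ be a polynomial. If $M-\psi(H)=O(z^{-\ell-1})$, then $M=0$.*

*Proof.* **Step 1: a common eigenvector.** The entries of $MH-HM$ are $O(z^{-\ell-1})$ and have denominators of degree at most $3n<\ell$. Hence $M$ and $H$ commute.

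Let $\Sigma$ be the compact Riemann surface of $\chi=0$. The function $s=-1/\lambda$ has degree $n$ on $\Sigma$. By (3), irreducibility, and $\det H\not\equiv0$, the matrix $H(z)$ has $m$ distinct eigenvalues for generic $z$. They are the values of $s$ at the points of $\Sigma$ above $z$.

Thus $s$ is a simple eigenvalue of $H$ over the field $\mathbb C(\Sigma)$. Let $\xi$ be an eigenvector. Commutation gives $M\xi=\eta\xi$ for some $\eta\in\mathbb C(\Sigma)$.

**Step 2: $\deg\eta\le2n$.** Assume that $\eta$ is nonconstant, and let $(A_M,B_M,C_M)$ be a minimal realization of $M$. For generic $b\ne0$, there are $\deg\eta$ distinct points at which $\eta=b$, and all of them lie above generic values of $z$. At each such point, the vector $x=(zI-A_M)^{-1}B_M\xi$ satisfies
$$C_Mx=b\xi,\qquad (A_M+B_MC_M/b)\,x=zx.$$
Points above the same $z$ have independent vectors $\xi$, and hence independent vectors $x$. So all these eigenvectors are independent, and there are at most $2n$ of them.

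**Step 3: two branches at infinity.** The function $F(w,s)=\det(sI-H(1/w))$ is holomorphic near $(0,0)$. It satisfies $F(0,s)=s^m$, and $F(\cdot,0)$ has a zero of finite order at least two at $w=0$. By Rouché's theorem, at least two roots $z,z'$ of $\chi(\cdot,-1/s)$ tend to infinity as $s\to0$. They are distinct Puiseux series, since $\chi$ is irreducible.

Let $X$ be the compact Riemann surface of the field $\mathbb C(\lambda,z,z')$, and let $P\in X$ be the point given by these series. The two projections $\pi,\pi':X\to\Sigma$ have degree at most $n-1$. Near $P$, the hypothesis gives
$$\eta\circ\pi=\psi(s)+O(z^{-\ell-1}),\qquad\eta\circ\pi'=\psi(s)+O(z'^{-\ell-1}).\tag{7}$$
Therefore $\eta\circ\pi-\eta\circ\pi'$ vanishes at $P$ to order greater than $\ell$. By Step 2 it has at most $4n(n-1)<\ell$ poles, counted with multiplicity. So it is identically zero.

**Step 4: conclusion.** Two distinct embeddings of $\mathbb C(\Sigma)$ agree on $\mathbb C(\lambda,\eta)$, so this subfield is proper. By primitivity it equals $\mathbb C(\lambda)$. Hence $\eta=\psi_0(s)$ for a rational function $\psi_0$, and $\deg\psi_0\le2$ by Step 2.

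At $\pi(P)$, the function $s$ vanishes to order at most $n$. By (7), $\psi_0(s)-\psi(s)$ vanishes there to order greater than $2n$. Thus $\psi_0=O(s^3)$, which forces $\psi_0=0$. For generic $z$, the matrix $M(z)$ therefore annihilates a basis of eigenvectors of $H(z)$. ∎

To prove the theorem, work modulo $z^{-\ell-1}$. Since $L_{11}=\tilde L_{11}$, we have $f_{\tilde L}^{-1}\circ f_L(s)=s+\psi(s)$ with $\psi=O(s^3)$, and $\psi$ may be truncated at degree $\ell$. Then
$$\tilde H-H-\psi(H)=f_{\tilde L}^{-1}(\tilde T)-f_{\tilde L}^{-1}(T).\tag{8}$$
In (a), the right side vanishes, and Lemma 2 applies to $M=\tilde H-H$.

For (b), let $\delta=\max_{k\le\ell}\|T_k-\tilde T_k\|$. The first $\ell$ coefficients of $T$, $\tilde T$ and $f_{\tilde L}^{-1}$ are bounded in terms of $H,\Theta,\Lambda$. By (8), $\tilde H-H$ is within $c\delta$ of the fixed subspace $\operatorname{span}\{H^3,\dots,H^\ell\}$, modulo $z^{-\ell-1}$.

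If (b) fails, there are competitors with $\epsilon_j=\operatorname{dist}(H,\tilde H^{(j)})>0$ and $\delta_j/\epsilon_j\to0$. The Markov parameters of $(\tilde H^{(j)}-H)/\epsilon_j$ obey monic recursions of order $2n$ with bounded coefficients. A subsequence therefore converges coefficientwise to some $M\ne0$ of Hankel rank at most $2n$. This $M$ lies in the subspace above, contradicting Lemma 2. ∎

### D. Proof of Theorem 2

Suppose that $h=f_{L_0}\circ h_0$ is composite. Inserting a map $s/(1+cs)$ and its inverse between the two factors, we may assume $f_{L_0}=s+O(s^3)$. By Lemma 1, $f_L\circ f_{L_0}=f_{\tilde L}$ for some $\tilde L$ in the class, and $\tilde L_{11}=L_{11}$. So $h_0\neq h$ produces the same response.

Now suppose that $h$ is not composite and that $f_L\circ h=f_{\tilde L}\circ\tilde h$. By Lüroth's theorem [17], $\mathbb R(h,\tilde h)=\mathbb R(g)$ for a real rational function $g$. Normalize it so that $g(\infty)=0$, and write $h=\psi\circ g$.

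Near infinity, $\tilde h$ is a convergent power series in $h$. Since $g$ is rational in $(h,\tilde h)$, we get $g=\rho\circ h$ for a meromorphic germ $\rho$ with $\rho(0)=0$. Then $\psi\circ\rho$ is the identity, so $\psi'(0)\ne0$. Rescale $g$ so that $\psi'(0)=1$.

In the symmetric class, $\psi$ is also real-fibered. Indeed, if $h(z)$ is real, then so is the common response, and hence so is $\tilde h(z)$. It follows that $g(z)$ is real, first outside a finite set and then everywhere by continuity.

In either class, Lemma 1 gives $\psi=f_{L_0}$. Since $h$ is not composite, $\deg\psi=1$. Thus $\tilde h=\varphi\circ h$ for a rational function $\varphi$, and the order bound gives $\deg\varphi=1$. Finally, $\varphi=f_{\tilde L}^{-1}\circ f_L=s+O(s^3)$, so $\varphi$ is the identity. ∎

### E. Proof of Theorem 3(a)

Write $\Omega=\Omega_0$. Conformal mapping of the ring domain onto an annulus shows that $\omega$ has no critical points in the ring. It also shows that $V_\beta$ is a bounded Jordan domain with analytic boundary for $0<\beta<1$. The next lemma produces the sharp exponent.

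**Lemma 3.** *Let $0<\beta<1$. Let $v$ be subharmonic on $\Omega$ and $U$ subharmonic on $V$, with*
$$0\le U\le\beta,\qquad v^+=U\circ h,\qquad v\le\beta-1\ \text{ on }\mathcal E.$$
*If $h$ is injective on $\{v<0\}$, then it is injective on $\Omega_\beta$.*

*Proof.* Let $W=h(\{v<0\})$, which is open, and let $\zeta:W\to\{v<0\}$ be the inverse of $h$. It suffices to show that $V_\beta\subseteq W$. In that case $\zeta(V_\beta)$ is connected, contains $\mathcal E$, and is open and closed in $h^{-1}(V_\beta)$. So it equals $\Omega_\beta$.

Since $h$ is injective near $\mathcal E$, the Nyquist region is a closed Jordan domain. It equals $\{\omega=1\}$ and lies in $W$. Hence
$$\theta=\inf\{\theta'\ge\beta:\ V_{\theta'}\subseteq W\}$$
satisfies $\theta<1$ and $V_\theta\subseteq W$. Suppose that $\theta>\beta$, and set
$$b_+=\frac\beta\theta<1<b_-=\frac{1-\beta}{1-\theta}.$$
We have $U=0$ on $V_\theta$, and by (F2) on its closure. The maximum principle on the two sides of $\partial V_\theta$ gives
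$$U\le b_+(\theta-\omega)^+\ \text{ on }V,\qquad v\circ\zeta\le b_-(\theta-\omega)\ \text{ on }V_\theta.\tag{9}$$

Fix $s_0\in\partial V_\theta$. The algebraic function $\zeta|_{V_\theta}$ has a limit $z_0\in\Omega$ at $s_0$. Choose a holomorphic coordinate $w=x+\mathrm iy$ centered at $s_0$ with $x=\theta-\omega$. Choose a coordinate $\xi$ centered at $z_0$ in which $h$ is $w=\xi^k$, where $k\ge1$.

After multiplying $\xi$ by a root of unity, $\zeta$ maps the half-disc $x<0$ into the sector $\pi/(2k)<\arg\xi<3\pi/(2k)$. By (9), on a small closed upper half-disc,
$$v(w^{1/k})\le\min(b_+x,\,b_-x).$$
The harmonic function
$$b_+x+\frac{b_--b_+}{\pi}\operatorname{Im}(w\log w)+cy$$
equals $\min(b_+x,b_-x)$ on the diameter. For large $c$ it dominates that function on the semicircle. The maximum principle therefore yields
$$v(w^{1/k})\le-\frac{b_--b_+}{\pi}\,y\log\frac1{|w|}+c|w|$$
on the upper half-disc.

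On the rest of the $\xi$-disc, (9) gives $v\le|\xi|^k$. So the mean of $v$ over $|\xi|=r$ is at most $-c_1r^k\log(1/r)+c_2r^k$ with $c_1>0$. This is negative for small $r$. Hence $v(z_0)<0$, and $s_0\in W$.

We have shown that $\overline{V_\theta}\subseteq W$. By compactness, $V_{\theta'}\subseteq W$ for some $\theta'\in[\beta,\theta)$, a contradiction. ∎

Suppose now that Theorem 3(a) fails. Then there are agents $h_j,\tilde h_j\to h$ and network functions $f_j,\tilde f_j$ from $\mathcal S_\Lambda$ with
$$\epsilon_j=\operatorname{dist}(h_j,\tilde h_j)>0,\qquad\|\tilde f_j\circ\tilde h_j-f_j\circ h_j\|_\infty<\epsilon_j^{1/\beta}.\tag{10}$$
The first $2n$ Markov parameters are smooth coordinates near $h$. After passing to a subsequence, $(\tilde h_j-h_j)/\epsilon_j$ converges to a rational function $\dot h\ne0$ of order at most $2n$. We may also assume that $\tilde f_j\to f$ locally uniformly on $V$, where $f'(0)=1$.

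On each compact subset of $\Omega$, for large $j$, write
$$E_j:=\frac{\tilde f_j\circ\tilde h_j-f_j\circ h_j}{\epsilon_j}=g_j+\Delta_j\circ h_j,\qquad\Delta_j=\frac{\tilde f_j-f_j}{\epsilon_j}.\tag{11}$$
Here $g_j\to g=(f'\circ h)\,\dot h$ locally uniformly. Also $\Delta_j(s)=O(s^3)$, because the weighted degrees agree.

Let $v$ and $U$ be the upper limits, in the sense of (F1), of
$$\max\Big\{\frac{\beta\log|E_j|}{\log(1/\epsilon_j)},\,-1\Big\}\qquad\text{and}\qquad\frac{\beta\log^+|\Delta_j|}{\log(1/\epsilon_j)}.$$
We check the hypotheses of Lemma 3.

- Local boundedness of $f_j$ and $\tilde f_j$ gives $0\le U\le\beta$.
- Inequality (10) and (F2) give $v\le\beta-1$ on $\mathcal E$.
- The difference $\log^+|E_j|-\log^+|\Delta_j\circ h_j|$ is locally bounded. By Hurwitz's theorem, every sequence $s_j\to h(z)$ eventually has the form $h_j(z_j)$ with $z_j\to z$. Hence $v^+=U\circ h$.

It remains to show that $h$ is injective on $\{v<0\}$. On this open set, $E_j\to0$ locally uniformly. If injectivity fails, then $h$ has two distinct inverse branches $\zeta_1,\zeta_2$ on some disc, both with values in $\{v<0\}$.

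Evaluate (11) on the corresponding branches of $h_j^{-1}$ and subtract. The term $\Delta_j$ cancels, and in the limit $g\circ\zeta_1=g\circ\zeta_2$. Therefore $\dot h\circ\zeta_1=\dot h\circ\zeta_2$, so $z\notin\mathbb C(h,\dot h)$. By primitivity, $\dot h=\psi_0\circ h$ with $\psi_0$ rational of degree at most two.

Near $z=\infty$ we have $E_j\to0$. So (11) shows that $\Delta_j\to-f'\psi_0$ uniformly near $s=0$. It follows that $\psi_0=O(s^3)$, and hence $\psi_0=0$. This contradicts $\dot h\ne0$.

Lemma 3 now shows that $h$ is injective on $\Omega_\beta$, which contradicts $\beta<\alpha(h)$. ∎

### F. Proof of Theorem 3(b)

If $\alpha=1$, then $\beta>1$. Take any $\tilde h$ at distance $\epsilon$ and the one-node networks $L=\tilde L=[d]$. The responses differ by $O(\epsilon)$, which suffices.

Otherwise, choose $\alpha<\beta_1<\beta_2<1$ with $\beta_2/\beta_1>1/\beta$. The map $h:\Omega_{\beta_1}\to V_{\beta_1}$ is proper and injective, so it has a holomorphic inverse $\zeta$. In particular, $h$ has relative degree one.

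**Step 1: perturbing the agent.** Write $h=b/a$ with $a$ monic of degree $n$, and put $\tilde h=b/(a+\epsilon)$. Then $\tilde h-h=O(z^{-n-1})=O(z^{-3})$, and $\operatorname{dist}(h,\tilde h)$ is comparable to $\epsilon$.

Parametrize $[0,\Lambda]$ by $\lambda=\frac\Lambda2(1-\cos\vartheta)$ for $0\le\vartheta\le\pi$. Fix a probability measure $\mu_0$ with mean $d$ that dominates a positive multiple of $d\vartheta$. The function
$$\Xi=f_{\mu_0}\circ\tilde h\circ\zeta-f_{\mu_0}$$
is holomorphic on $V_{\beta_1}$ and commutes with complex conjugation. It satisfies $|\Xi|\le c\epsilon$ and $\Xi(s)=O(s^3)$.

**Step 2: approximating $\Xi$ on all of $V$.** Let $w$ map the ring $0<\omega<1$ conformally onto an annulus, with $|w|=e^{-\kappa\omega}$. On $\beta_1<\omega<1$, expand $\Xi=\sum_{k\in\mathbb Z}c_kw^k$. Cauchy's estimates give
$$|c_k|\le c\epsilon e^{\kappa\beta_1k}\quad(k\ge0),\qquad|c_k|\le c\epsilon e^{\kappa k}\quad(k<0).$$
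For an integer $k_0\geq 0$, let $R=\sum_{k>k_0}c_kw^k$. On the curve $\omega=\beta_2$,
$$|R|\le c\epsilon e^{-\kappa(\beta_2-\beta_1)k_0}.$$
Cauchy's formula on this curve splits $R=R_0+R_\infty$. Here $R_0$ is holomorphic on $V_{\beta_1}$, and $R_\infty$ is holomorphic outside the Nyquist region and vanishes at infinity.

The function $\Xi-R$ extends to the whole ring. Hence
$$\Psi=\Xi-R_0=(\Xi-R)+R_\infty$$
is holomorphic on $V$. Estimating the second expression on $\omega\le\beta_1$ and applying the maximum principle, we obtain
$$\sup_V|\Psi|\le c\epsilon e^{\kappa\beta_1k_0},\qquad\sup_{h(\mathcal E)}|\Psi-\Xi|\le c\epsilon e^{-\kappa(\beta_2-\beta_1)k_0}.$$

Take the largest $k_0$ with $\epsilon e^{\kappa\beta_1k_0}\le\epsilon_0$, where $\epsilon_0$ is a small constant. The two bounds become $c\epsilon_0$ and $O(\epsilon^{\beta_2/\beta_1})$.

Replace $\Psi(s)$ by its average with $\overline{\Psi(\bar s)}$. Identify $V$ with the unit disc through $s=4\xi/(\Lambda(1-\xi)^2)$, and subtract the quadratic Taylor polynomial of $\Psi$ in $\xi$. Its coefficients are $O(\epsilon^{\beta_2/\beta_1})$, since $0$ is interior to $h(\mathcal E)$ and $\Xi=O(s^3)$. Both bounds persist for small $\epsilon$, and now $\Psi=O(s^3)$.

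**Step 3: building the networks.** The generating function of the Chebyshev polynomials gives
$$\frac s{1+\lambda s}=\frac4\Lambda\sum_{k\ge1}\xi^k\,\frac{\sin k\vartheta}{\sin\vartheta}.$$
Therefore $\Psi=f_\nu$ for the signed measure
$$d\nu=\frac\Lambda{2\pi}\sin\vartheta\ \operatorname{Im}\Psi\big|_{\xi=e^{\mathrm i\vartheta}}\,d\vartheta.$$
Since $\Psi=O(s^3)$, the measure $\nu$ has zero mass and zero first moment. For small $\epsilon_0$, $\mu=\mu_0+\nu$ is a probability measure with mean $d$. On $\mathcal E$,
$$f_\mu\circ h-f_{\mu_0}\circ\tilde h=(\Psi-\Xi)\circ h=O(\epsilon^{\beta_2/\beta_1}).$$

The truncated Jacobi matrices of $\mu$ and $\mu_0$ lie in $\mathcal S_\Lambda$. Their spectral measures are the Gauss quadratures of these measures, and so converge weakly to them. Sufficiently long truncations therefore satisfy the same bound. Since $\beta_2/\beta_1>1/\beta$, the claim follows after reparametrizing $\epsilon$ by the distance. ∎

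### G. Proof of Proposition 2

By Theorem 3(a) and compactness, it suffices to prove the following. If $f_\mu\circ h=f_{\tilde\mu}\circ\tilde h$ on $\mathcal E$, where $\tilde h\in\Theta$ and $\mu,\tilde\mu$ are probability measures on $[0,\Lambda]$ with mean $d$, then $\tilde h=h$.

The identity extends to the unbounded component $\Omega'$ of the complement of the two root loci for $\lambda\in[0,\Lambda]$. By (6), $h$ and $\tilde h$ are real at the same points of $\Omega'$.

We claim that $\Omega'$ contains a nonreal arc on which $h$ is real. In case 1, take an arc through $e^{\mathrm i\vartheta}$. In case 2, the nonreal parts of both loci stay away from the real axis, so a thin strip above that axis lies in $\Omega'$. A suitable arc enters this strip from the real zero of $h'$.

Along the arc, both $h$ and $\tilde h$ take equal values at $z$ and $\bar z\ne z$. Hence $z\notin\mathbb C(h,\tilde h)$. Primitivity and the order bound give $\tilde h=\varphi\circ h$ with $\deg\varphi=1$. Since $\varphi=f_{\tilde\mu}^{-1}\circ f_\mu=s+O(s^3)$, it is the identity. ∎

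### H. Proofs of the Corollaries

*Corollary 1.* Substitute (4) into $\hat T_k$. For each $j$, the matrices $u_{t+k-j}u_t^\top-\delta_{jk}I$ are centered and uncorrelated over $t$. The same holds for $e_{t+k}u_t^\top$. The triangle inequality gives
$$\mathbf E\|\hat T_k-T_k\|\le c\Big(\sigma+\sum_j\|T_j\|\Big)\tau^{-1/2},\qquad k\le\tau/2.\tag{12}$$
The true agent with the compressed network is feasible in Step 3. So the fitted response $\tilde T=f_{\hat L}(\hat H)$ satisfies
$$\sum_{k\le\ell}\|\tilde T_k-T_k\|\le2\sum_{k\le\ell}\|\hat T_k-T_k\|.$$
The bound in (a) now follows from Theorem 1(b).

For symmetric networks, $T_k=\int C(A-\lambda BC)^{k-1}B\,d\mu$. Hence $\|T_k\|\le c\rho^k$ with $\rho<1$, uniformly over $\mathcal S_\Lambda$ and over compact sets of admissible agents. This completes (a).

For (b), take $\Theta=\mathcal U$ and let $\ell$ be a large multiple of $\log\tau$. Then $\mathbf E\|\tilde T-T\|_\infty\le c\tau^{-1/2}\log\tau$. Theorem 3(a) and Jensen's inequality give the upper bound, which is trivial if $\alpha=0$.

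For the lower bound, apply Theorem 3(b) with $\alpha<\beta<\alpha+2\varepsilon$ and $\epsilon=\tau^{-\beta/2}$. The two responses differ by at most $\tau^{-1/2}$. Under any permitted input strategy, the relative entropy between the two data laws is at most
$$\frac{\tau\|T-\tilde T\|_\infty^2}{2\sigma^2}\le\frac1{2\sigma^2}.$$
Le Cam's two-point bound [18, Ch. 2] gives $r_\tau\ge c\tau^{-\beta/2}$. ∎

*Corollary 2.* Let $\mu_i$ be the spectral measure at node $i$. Diagonalizing $L$ gives
$$J(K)=\frac1N\sum_i\int j(K,H,\lambda)\,d\mu_i(\lambda),$$
where the modal cost $j$ is jointly continuous wherever the mode is stable.

Obtain $\hat H$ from the first experiment. By Corollary 1(a), $\hat H\to H$ in probability, uniformly in $L$. Since $H$ has order $n$, the realizations of $\hat H$ can be chosen to converge to $(A,B,C)$.

At each sampled node, choose a probability measure $\hat\mu_i$ on $[0,\Lambda]$ that minimizes
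$$\sum_{k\le\tau/2}2^{-k}\big\|\hat T_k-[f_{\hat\mu_i}(\hat H)]_k\big\|.$$
By (12) and comparison with $\mu_i$, the minimum tends to zero in probability. The map $\mu\mapsto f_\mu(H)$ is continuous on a weakly compact set, and it is injective because $\det H\not\equiv0$. Its inverse is therefore uniformly continuous. So $\hat\mu_i-\mu_i\to0$ weakly in probability, uniformly in $L$.

The functions $j(K,H,\cdot)$ with $K\in\mathcal K_\gamma$ form a compact subset of $C[0,\Lambda]$. A finite net and Hoeffding's inequality give $q$, and then $\tau$, such that with probability at least $1-\varepsilon$ both of the following hold.

- The average of $\int j(K,\hat H,\lambda)\,d\hat\mu_i$ over the sampled nodes is within $\varepsilon/2$ of $J(K)$ for all $K\in\mathcal K_\gamma$.
- The set of gains with margin $2\gamma$ for $\hat H$ lies between $\mathcal K_{3\gamma}$ and $\mathcal K_\gamma$.

Minimizing the average over that set gives $\hat K$. In a vertex-transitive network all $\mu_i$ coincide, so one node suffices. ∎
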